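# Adapting to Every Substring-Closed Context Tree within a Constant Factor of Its Minimax Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

A twice-universal code has to learn both a model and its parameters. For a fixed finite context tree the first task is asymptotically free. For trees that are infinite or grow with the sample size, context-tree weighting can exceed the minimax regret by a factor of order $\log n$. We show that no growing factor is necessary for trees that are closed under substrings, a family that covers Markov chains of every order and renewal processes. For each finite alphabet there is one sequential code whose worst-case regret on individual sequences is at most a constant times the minimax regret, simultaneously for every such tree, finite or infinite, and every sample size. The constant depends only on the alphabet size. The same code competes with sequences of such trees with unknown switch-points. The proof describes the relevant part of a tree in a number of bits proportional to the tree's minimax regret. We do not give an efficient algorithm.

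## 1 Introduction

A data compressor is rarely told how much of the past is relevant to the next symbol. It has to compete with many models at once, and one would like to know how much it loses against a compressor designed for the right model.

We consider sequential prediction over a finite alphabet $A$ with $q\ge2$ letters, among them $0$ and $1$. A predictor $P$ assigns probabilities $P(x_t\mid x^{t-1})$, and its loss on $x^n$ is the codelength $-\log P(x^n)$, with logarithms to base 2. The *regret*, or individual sequence redundancy, of $Q$ relative to $P$ is $\log P(x^n)-\log Q(x^n)$.

**Context Tree Models** We identify a context tree with its set $F$ of internal nodes. A *closed tree* is a finite or infinite set of words that contains the empty word and every substring of each of its members. The *context* of a past $x^t$ is its shortest suffix outside $F$, or $x^t$ itself if $x^t\in F$. The model $\mathcal M(F)$ consists of all predictors that depend on the past only through its context. Closure makes the next context a function of the present context and the next letter, so these trees are also known as finite-state machine (FSM) or perfect-memory trees [13, 21]. Markov chains of order $k$ arise when $F$ consists of all words shorter than $k$. Binary renewal processes belong to $\mathcal M(\{0^j:j\ge0\})$.

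If $F$ is known, the smallest achievable worst-case regret at sample size $n$ is [17]

$$R_n(F):=\log S_n(F),\qquad S_n(F):=\sum_{x\in A^n}\hat P_F(x),\qquad \hat P_F(x):=\max_{P\in\mathcal M(F)}P(x).\tag{1}$$

**The Central Idea** Twice-universal coding [16] handles an unknown model by putting a prior on the models. Van Erven, De Rooij and Grünwald [8] observed that the usual construction loses a logarithmic factor when the best model grows with the sample size. They reduced this factor for histograms by switching between models, and asked whether switching could also improve context-tree weighting (CTW) [20]. There is room for improvement: on renewal processes the minimax rate is $\sqrt n$ [5], whereas the rate of CTW is $\sqrt n\log n$ [10].

Any one such class can be repaired by mixing in a code designed for it. We ask whether all closed trees can be repaired at once. Describing $F$ node by node will not do, because $F$ may have far more than $R_n(F)$ nodes. Instead we describe only the part of $F$ that affects the likelihood of the data. We reach it through a sequence of trees, belonging to sample sizes $1,2,4,\ldots$, each described with the help of the previous one. Each step is paid for by the variety of behaviour that $F$ itself can distinguish at that sample size.

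**The Code** The result is a single predictor $P_{\rm sw}$ such that

$$\log P(x^n)-\log P_{\rm sw}(x^n)\le C\,R_n(F)\tag{2}$$

for every closed tree $F$, every $P\in\mathcal M(F)$, every $n$ and every $x^n$. Here and below $C$ denotes a constant that depends only on $q$ and may change between occurrences. There is no assumption on the depth or growth of $F$, on the transition probabilities, or on mixing. In Section 2 we bound $R_n(F)$ from below by a sum over dyadic sample sizes. In Section 3 we construct a description whose steps match the terms of this sum.

**Applications** In Section 4 we prove (2), together with a version in which the tree changes at unknown times. Thus, for closed trees, advance knowledge of the trees and the switch-points is worth at most a constant factor in worst-case regret. Section 5 discusses earlier work and the limitations of the result.

## 2 Regret of a Known Tree

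We first collect some elementary properties of (1).

**Proposition 1.** *Let $K\subseteq F$ be closed trees and $n,n'\ge1$. Then*

- *(a) $R_n(K)\le R_n(F)$;*
- *(b) $R_n(F)\le R_{n+n'}(F)\le R_n(F)+R_{n'}(F)$;*
- *(c) $R_n(F)\ge\frac13\log(n+1)$;*
- *(d) $R_n(F)\ge\min\{n,\ell\}$ if $F$ contains all words shorter than $\ell$.*

*Proof.* The context in $F$ determines the context in $K$, so $\mathcal M(K)\subseteq\mathcal M(F)$, which gives (a). The first inequality in (b) follows from $\sum_a\hat P_F(xa)\ge\hat P_F(x)$. For the second, if $P\in\mathcal M(F)$, then the law $P(\cdot\mid x)$ of the continuation of $x$ is again in $\mathcal M(F)$. Hence $\hat P_F(xx')\le\hat P_F(x)\hat P_F(x')$.

The model contains all Bernoulli sources on $\{0,1\}$, and $\binom nk(k/n)^k(1-k/n)^{n-k}\ge(2n)^{-1/2}$ for $0\le k\le n$. So $S_n^2\ge(n+1)/2$. Since also $S_n\ge2$, we get (c). In (d), the law of the first $\min\{n,\ell\}$ letters is unrestricted. □

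For the rest of Sections 2 and 3, $F$ is a *finite* closed tree.

We read a nonempty word $y$ cyclically, as the two-sided sequence $\cdots yyy\cdots$. An *occurrence* of a word $w$ in $y$ is a position modulo $|y|$ at which $w$ starts in this sequence. We write $N_y(w)$ for the number of occurrences. The word $w$ is *right-special* in $y$ if $wb$ occurs for at least two letters $b$, *left-special* if $aw$ occurs for at least two letters $a$, and *bispecial* if it is both. Special words are shorter than $y$.

A *leaf* of $F$ is a word outside $F$ whose proper suffixes are all in $F$. The graph $G_F$ has the leaves as vertices. For each leaf $v$ and letter $b$ it has an edge, named $vb$, from $v$ to the context of $vb$. This context is a leaf, because $vb\notin F$ by closure. The successive contexts in a cyclic word $y$ form a closed walk that uses each edge $e$ exactly $N_y(e)$ times. Conversely, every closed walk is the walk of the cyclic word that it spells.

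Divide the nonnegative integers into three *classes*: zero, odd, and positive even. The *trace* of $y$ records the class of $N_y(asb)$ for all $s\in F$ and $a,b\in A$. Every edge has the form $asb$, and $N_y(asb)$ is the sum of $N_y(e)$ over the edges $e$ with suffix $asb$. The trace is therefore equivalent to the list of classes of the edge counts. Define

$$h(m)=h_F(m):=\log\#\{\text{traces of words }y\text{ with }1\le|y|\le m\}.\tag{3}$$

This quantity is at least 1, and it is nondecreasing in both $m$ and $F$.

A *circulation* is an integer function on the edges whose inflow equals its outflow at each vertex. The *excess* of a strongly connected graph is its number of edges minus its number of vertices. An *even set* is a set of edges in which all degrees are even when directions are ignored. A graph of excess $\beta$ has $2^{\beta+1}$ even sets. Splitting an even set into undirected cycles and traversing each of them gives a circulation that is $\pm1$ on the set and $0$ elsewhere. We fix one such circulation and call it the *signing* of the set.

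The next two lemmas show what can be charged to $h$.

**Lemma 2 (Special Leaves).** *Let $K\subseteq F$ be closed and $|y|\le m$. At most $h(3m)$ leaves of $K$ are right-special in $y$. The same holds with left and right interchanged, also in the definition of a leaf.*

*Proof.* Let $\varphi$ be the edge counts of $y$ in $G_K$, and let $U$ be their support, of excess $\beta$. The right-special leaves are the vertices of $U$ with out-degree at least two, so there are at most $\beta$ of them.

For each signing $\varepsilon$ in $U$, the circulation $2\varphi+\varepsilon$ is positive on $U$ and has total at most $3m$. By Euler's theorem it is the count vector of a closed walk. These $2^{\beta+1}$ vectors have different parities, so $\beta\le h_K(3m)\le h(3m)$. For the last claim, reverse all words, which leaves $h$ unchanged. □

For a set of words $W$, write $\|W\|:=\sum_{w\in W}(|w|+1)$.

**Lemma 3 (Sets of Words).** *Let $m$ be a positive integer. To the sets $W\subseteq F$ with $\|W\|\le m$ one can assign words $z(W)$ of length at most $13m$ such that, for any fixed word $r$, the cyclic words $z(W)r$ have distinct traces. In particular, there are at most $2^{h(13m)}$ such sets.*

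*Proof.* Go through $W$ by increasing length, breaking ties lexicographically. For each $w$, write the four words $0^{|w|+1}awb$ with $a,b\in\{0,1\}$. Finish with $0^m$. The result $z(W)$ has length at most $13m$.

Let $s$ be a shortest word that belongs to exactly one of $W$ and $W'$. The cyclic word $z(W)r$ consists of blocks separated by at least $|s|+1$ zeros. One block is $r$ followed by everything written for words shorter than $s$, and this block is the same for $W'$. The other blocks are the words $awb$ with $|w|\ge|s|$.

Every occurrence of $1s1$ lies within one block. If $|w|>|s|$, an occurrence in $awb$ misses $a$ or $b$, so the four blocks of $w$ together contain an even number of occurrences. If $|w|=|s|$, they contain one occurrence when $w=s$ and none otherwise. Hence the count of $1s1$ has different parity for $W$ and $W'$. □

To compare $h$ with the regret, we need to know how many traces fit into a given subgraph, and how much that subgraph contributes to $S_n$.

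**Lemma 4 (Patterns).** *On a strongly connected graph of excess $\beta$, the nonnegative circulations have at most $3\cdot9^\beta$ different lists of classes.*

*Proof.* If $\beta=0$, the graph is a cycle and all values are equal. Otherwise the vertices of out-degree one contain no cycle. By conservation of flow, the classes on their outgoing edges are then determined by the classes on the remaining edges, of which there are at most $2\beta$. □

Fix a shortest word $r\notin F$. It is a leaf. For a nonnegative circulation $\psi$, let $\psi_v$ be its outflow at $v$. Let $Z(\psi)$ be the total probability of the closed walks from $r$ with edge counts $\psi$, when an edge $e$ leaving $v$ has transition probability $\psi_e/\psi_v$.

**Lemma 5 (Likelihood near a Circulation).** *There is an absolute constant $C_1\ge1$ with the following property. Let $\varphi$ be a positive circulation on a strongly connected subgraph $U$ that contains $r$ and has excess $\beta$. Then*

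$$\sum_\psi Z(\psi)\ge C_1^{-(\beta+1)}\left(\frac{\prod_e\varphi_e}{\prod_v\varphi_v}\right)^{1/2},\tag{4}$$

*where the products are over $U$ and the sum is over circulations with $\varphi/2\le\psi\le3\varphi/2$.*

*Proof.* Whenever a vertex other than $r$ has just one incoming and one outgoing edge, merge these two edges. This changes neither $\beta$ nor either side of (4). We are left with a multigraph with at most $2\beta+1$ vertices and $3\beta+1$ edges. Let $T$ be a spanning tree of maximum $\varphi$-weight, ignoring directions.

We first count circulations. For $i\ge0$ let $E_i=\{e:\varphi_e\ge2^{i+2}\}$. By maximality, $T\cap E_i$ is a spanning forest of $E_i$, so $E_i$ contains $2^{|E_i\setminus T|}$ even sets. Choose a signing $\varepsilon_i$ in each $E_i$ and put $\psi=\varphi+\sum_i2^i\varepsilon_i$. Then $|\psi-\varphi|\le\varphi/2$. Different choices give different $\psi$, because $\varepsilon_0,\varepsilon_1,\ldots$ can be read off in turn from parities. The number of terms in (4) is therefore at least

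$$\prod_i2^{|E_i\setminus T|}\ge\prod_{e\notin T}\frac{\varphi_e}4.\tag{5}$$

We next bound each term. Let $t(\psi)$ be the sum, over spanning trees directed towards $r$, of the product of their $\psi$-weights. By the BEST theorem [1], the number of closed walks from $r$ with counts $\psi$ is

$$\psi_r\,t(\psi)\,\frac{\prod_v(\psi_v-1)!}{\prod_e\psi_e!}.$$

Stirling's formula, in the form $1\le k!\exp(k)/k^{k+1/2}\le3$, gives

$$Z(\psi)\ge3^{-(3\beta+1)}\,t(\psi)\prod_v\psi_v^{-1/2}\prod_e\psi_e^{-1/2}.\tag{6}$$

By the matrix-tree theorem, $t(\psi)$ is the determinant of the weighted directed Laplacian with row and column $r$ deleted. Write this matrix as $H+X$, with $H$ symmetric and $X$ skew-symmetric. Since $\psi$ is a circulation, $H$ is the corresponding submatrix of the undirected Laplacian with weights $\psi_e/2$, and is positive definite. The nonzero eigenvalues of $H^{-1/2}XH^{-1/2}$ come in conjugate imaginary pairs, so $\det(H+X)\ge\det H$. This is the Ostrowski–Taussky inequality [15]. The undirected matrix-tree theorem now gives

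$$t(\psi)\ge\det H\ge\prod_{e\in T}\frac{\psi_e}{2}.$$

Substitute this into (6), replace $\psi$ by $\varphi$ at the cost of a constant factor per edge and vertex, and multiply by (5). □

**Theorem 6 (Lower Bound on the Regret).** *For every finite closed tree $F$ and every power of two $M$,*

$$\sum_{i=0}^{\log M}h(2^i)\le C\,R_M(F).\tag{7}$$

*Proof.* Since $h(m)\le2m\log q$, the terms with $2^i<|r|$ sum to at most $C\min\{M,|r|\}$. This is at most $CR_M(F)$ by Proposition 1(d). So assume $M\ge|r|$.

Let $\Lambda$ be a fixed power of two with $\sqrt\Lambda\ge162\,C_1$. Put $m_j=M/(2\Lambda)^j$, and let $J$ be the last index with $m_J\ge|r|$. By monotonicity of $h$, the remaining terms of (7) sum to at most $\log(2\Lambda)\sum_{j=0}^Jh(m_j)$.

*Representing traces by walks.* For each trace $\tau$ counted by $h(m_j)$, choose a word $y$ of length at most $m_j$ with that trace. If $y\notin F$, represent $\tau$ by the word $yyr$. If $y\in F$, represent it by $z(\{y\})r$, using Lemma 3 with parameter $2m_j$. Read from the vertex $r$, either word gives a closed walk of length at most $27m_j$.

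For fixed $j$, a strongly connected subgraph of excess $\beta$ contains the walks of at most $6\cdot9^\beta$ traces. Indeed, in the first case the second copy of $y$ follows the cyclic walk of $y$, and the classes of that circulation determine $\tau$. In the second case the classes of the representing walk determine $y$, by Lemma 3. Lemma 4 applies to each case.

*Counting tuples of traces.* Consider tuples $(\tau_0,\ldots,\tau_J)$ with one trace for each $j$. Let $\varphi^{(j)}$ be the edge counts of the walk representing $\tau_j$. Let $U_j$ be the union of the supports of $\varphi^{(j)},\ldots,\varphi^{(J)}$. These graphs are nested and strongly connected, and they contain $r$. Write $\beta_j$ for the excess of $U_j$.

Given $U_j$, there are at most $6\cdot9^{\beta_j}$ possibilities for $\tau_j$ and, by Lemma 4, at most $3\cdot9^{\beta_j}$ for $U_{j+1}$. Hence the numbers $\prod_j(18\cdot81^{\beta_j})^{-1}$ sum to at most one over the tuples with a given $U_0=U$. If there are $\nu(U)>0$ such tuples, one of them therefore satisfies

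$$18^{J+1}\,81^{\sum_j\beta_j}\ge\nu(U).\tag{8}$$

*The contribution of $U$.* For this tuple put $\varphi=\sum_j\Lambda^{j+1}\varphi^{(j)}$. Its support is $U$ and its total is at most $54\Lambda M$. An edge that lies in exactly $k$ of the graphs $U_j$ has $\varphi_e\ge\Lambda^k$.

At each vertex $v$, set aside one heaviest outgoing edge. If $v$ has out-degree $d$, this edge carries at least $2^{-(d-1)}\varphi_v$. At least $\beta_j$ edges of $U_j$ are not set aside. Thus

$$\frac{\prod_e\varphi_e}{\prod_v\varphi_v}\ge2^{-\beta_0}\Lambda^{\sum_j\beta_j}.$$

By Lemma 5, the choice of $\Lambda$, and (8), the circulations $\psi$ with support $U$ and total at most $81\Lambda M$ satisfy

$$\sum_\psi Z(\psi)\ge C_1^{-1}81^{\sum_j\beta_j}\ge C_1^{-1}18^{-(J+1)}\nu(U).\tag{9}$$

*Summing over $U$.* A walk from $r$ that spells $w$ contributes at most $\hat P_F(rw)$ to (9). This is because the proper prefixes of $r$ lie in $F$, so their parameters can give $r$ probability one. Different $U$ involve different walks. Therefore

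$$C_1^{-1}18^{-(J+1)}\prod_{j=0}^J2^{h(m_j)}\le\sum_{\ell=1}^{81\Lambda M}S_{|r|+\ell}(F)\le81\Lambda M\,S_M(F)^{82\Lambda},$$

where the last step is Proposition 1(b). Take logarithms, and use $J\le\log M$ and Proposition 1(c). □

## 3 Describing an Unknown Tree

Let $B(y)$ be the set of words of $F$ that are bispecial in $y$. Let $K(y)$ be the smallest closed tree that contains $B(y)$, so that $K(y)\subseteq F$. This subtree is all that needs to be described.

**Lemma 7 (The Relevant Subtree).** *For every $x\in A^n$ there is a word $y$ with $|y|\le3n+4$ and $\hat P_{K(y)}(x)=\hat P_F(x)$.*

*Proof.* Let $w$ be the longest prefix of $x$ in $F$. Put $y=x\,0w0\,1w1$ and $K=K(y)$. Then $w\in B(y)$, so a prefix of $x$ lies in $K$ exactly when it lies in $F$.

Given $P\in\mathcal M(F)$, we define $P'\in\mathcal M(K)$. On pasts in $K$ it agrees with $P$. At a leaf of $K$ that occurs in $y$ and is not right-special, it predicts with certainty the only letter that follows that leaf in $y$.

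Now let $v$ be a right-special leaf of $K$. If $v\in F$, then $v$ is not left-special, since otherwise $v\in B(y)\subseteq K$. So all its occurrences are preceded by the same letter $a$, and $av$ is again right-special and outside $K$. Repeating this until we leave $F$, we find a leaf $v^*$ of $F$ that ends wherever $v$ ends in $y$. Let $P'$ predict at $v$ as $P$ does at $v^*$.

Every letter of $x$ then gets at least as much probability from $P'$ as from $P$. The reverse inequality follows from $\mathcal M(K)\subseteq\mathcal M(F)$. □

We will describe $K(y)$ from $K(y')$, where $y'$ is made of randomly sampled pieces of $y$. A word is likely to be in $K(y')$ if many of its occurrences part company before their common extension leaves $F$. To measure this, define the *slack* of a word $s\in F$ that occurs in $y$ by

$$\delta(s):=N_y(s)-\max\{N_y(usv):u,v\in A^*,\ usv\notin F\}.\tag{10}$$

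Although $B(y)$ may be large, few of its members have small slack.

**Lemma 8 (Few Words of Each Slack).** *If $|y|\le m$, then for every $k$ at most $3h(3m)$ words of $B(y)$ have slack $k$.*

*Proof.* For each $s\in B(y)$ fix a maximiser $(u,v)$ in (10), with both words nonempty if possible. At least one of them is nonempty, since $s\in F$. Call the $\delta(s)$ occurrences of $s$ that do not extend to $usv$ its *strays*. We claim that, for any $s'=u'sv'\in B(y)$,

$$\delta(s')<\delta(s)\quad\text{if }u,u'\text{ are both nonempty or }v,v'\text{ are both nonempty.}\tag{11}$$

Let $O$ be the set of occurrences of $s$ that extend to $u'sv'$. Then $\delta(s')$ is at most the number of strays in $O$. This is clear if $O$ contains only strays. Otherwise the two extensions are compatible. Taking the longer of $u,u'$ and the longer of $v,v'$ then gives an extension of $s'$ that is outside $F$ and is shared by all non-strays in $O$.

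If $v,v'$ are nonempty and begin with the same letter, some occurrence of $s$ is followed by a different letter, and it is a stray outside $O$. If they begin with different letters, then $O$ contains only strays, and $\delta(s')\le|O|-1$ because the maximum in (10) is at least one. The argument for $u,u'$ is symmetric. This proves (11).

Divide the words of slack $k$ into three groups.

- *Both $u$ and $v$ are nonempty.* By (11), no word in this group is a substring of another. If the group contains the empty word, it has size one. Otherwise, delete from $F$ all words that have a member of the group as a substring. The members become right-special leaves of the resulting closed tree, and Lemma 2 applies.
- *Only $u$ is nonempty.* Then $us$ is right-special, since otherwise appending its unique next letter would give a maximiser with both words nonempty. The shortest suffix of $us$ outside $F$ is thus a right-special leaf that ends in $s$. By (11), no word in this group is a suffix of another, so these leaves are distinct. Lemma 2 applies again.
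- *Only $v$ is nonempty.* This is the mirror image of the previous case.

Each group has at most $h(3m)$ members. □

Call a nonempty word $s$ *periodic* if its least period is at most $|s|/10$. All other words are *aperiodic*. At most ten occurrences of a nonempty aperiodic word $s$ can start within $|s|$ consecutive positions. This spacing lets us sample its occurrences almost independently.

**Lemma 9 (Halving).** *If $m\ge2$ and $|y|\le m$, there is a word $y'$ with $1\le|y'|\le m/2$ such that at most $Ch(3m)$ aperiodic words of $B(y)$ lie outside $K(y')$.*

*Proof.* We mark disjoint arcs of the cycle $y$, called *phrases*, in rounds $\ell=|y|,|y|-1,\ldots,1$. In round $\ell$, as long as some word of $F$ of length $\ell$ has 24 pairwise disjoint occurrences that avoid all marked positions, mark these occurrences and add the word to a dictionary. The dictionary has total length at most $m/24$.

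The *window* of a phrase of length $\ell$ is the phrase together with $\ell-1$ letters on either side. Select each window independently with probability $\eta=1/96$. Let $y'$ be the concatenation of $0w0\,1w1$ over all dictionary words and selected windows $w$, or $y'=0$ if there are none. The dictionary contributes length at most $m/4$. The windows contribute expected length at most $6\eta m=m/16$. So $|y'|\le m/2$ with probability at least $3/4$.

All dictionary words belong to $B(y')$. It remains to consider a nonempty aperiodic $s\in B(y)$ that is not a substring of a dictionary word.

*Most occurrences lie in windows.* Call an occurrence of $s$ *loose* if it meets no phrase of length at least $|s|$. Because round $|s|$ ended, a maximal disjoint family of loose occurrences has at most 23 members. Each member meets at most 20 occurrences, so at most 460 occurrences are loose.

Assign every other occurrence to a phrase of length at least $|s|$ that it meets. The occurrence lies in the window of that phrase. It does not lie inside the phrase, so it covers the phrase's first or last position. Hence at most 20 occurrences are assigned to any one phrase.

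*Linked pairs.* Call two occurrences of $s$ *linked* if they extend to $a\,usv\,b$ and $a'\,usv\,b'$ with $usv\in F$, $a\ne a'$ and $b\ne b'$. Every set of more than $N_y(s)-\delta(s)$ occurrences contains a linked pair. To see this, note that by (10) every extension common to the whole set lies in $F$, and take a maximal one. Neither the preceding letter nor the following letter is then constant on the set. It follows that some pair differs in both.

If the windows of a linked pair are selected, then $s\in K(y')$. Indeed, extend the two occurrences in both directions for as long as they agree and stay inside their windows. The resulting word is a substring of $usv$, so it lies in $F$. On its left, either the two windows show different letters, or one window begins and is preceded in $y'$ once by $0$ and once by $1$. The same holds on its right. So this word belongs to $B(y')$.

*The probability of missing $s$.* Discard the loose occurrences. As long as fewer than $\delta(s)$ occurrences have been discarded, choose a linked pair among the rest, and discard all occurrences assigned to its one or two phrases. This produces at least $(\delta(s)-460)/40$ linked pairs with disjoint sets of windows. Therefore

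$$\Pr\bigl(s\notin K(y')\bigr)\le(1-\eta^2)^{(\delta(s)-460)/40}.$$

By Lemma 8 and a geometric sum, the expected number of aperiodic words missed is at most $Ch(3m)$. With probability at least $1/2$ the number missed is at most twice this bound. Some outcome thus meets both requirements. □

Periodic words need a different treatment, because all their occurrences may lie in one window. Call a periodic word $\rho$ a *run* of $y$ if it has a *flanked* occurrence, meaning an occurrence of $a\rho b$ in which both $a$ and $b$ break the least period of $\rho$.

**Lemma 10 (Runs).** *Every periodic left-special word of $y$ is a prefix of a run with the same least period. The distinct runs of $y$ have total length at most $6|y|$.*

*Proof.* A periodic left-special word has an occurrence preceded by a letter that breaks its least period $p$. Extend this occurrence to the right for as long as the period persists. A stretch of period $p$ and length $|y|+p$ would force the whole sequence $\cdots yyy\cdots$ to have period $p$. So the extension stops, at a run. The same observation shows that every run is shorter than $\frac{10}9|y|$.

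For each run take its first flanked occurrence in the one-sided sequence $yyy\cdots$. It lies within the first $3|y|$ positions. If the run $\rho$ has least period $p$, define its *core* by removing its first $3p$ and last $2p$ positions. The core has length at least $|\rho|/2$, so it suffices to show that the cores are disjoint.

Suppose the cores of distinct runs $\rho,\rho'$ meet, and that their least periods satisfy $p\ge p'$. By the theorem of Fine and Wilf [9], a word of length at least $p+p'$ with periods $p$ and $p'$ has period $\gcd(p,p')$. If the two runs overlapped that much, both would have this period. Then $p=p'$, and the runs would coincide because both are flanked.

So the overlap has fewer than $2p$ positions. Since it meets the core of $\rho$, it avoids the first $p+1$ positions and the last position of $\rho$. The overlap is therefore all of $\rho'$. Shifting $\rho'$ and its flanking letters $p$ places to the left, inside $\rho$, gives an earlier flanked occurrence. This is a contradiction. □

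We can now carry out one step of the description.

**Lemma 11 (Doubling the Sample Size).** *There is a decoder, not depending on $F$, with the following property. Let $m\ge2$ be an integer, let $|y|\le m$, and let $y'$ be as in Lemma 9. Given $m$ and $K=K(y')$, the decoder recovers $K(y)$ from a self-delimiting message of at most $Ch(260m)$ bits.*

*Proof.* The *table* of a word $s$ is $E(s)=\{(a,b):asb\text{ occurs in }y\}$. The message begins with the index of the trace of $y$ with respect to $K$, among all such traces of words of length at most $m$. The decoder can list these traces. The index takes $\lceil h_K(m)\rceil\le2h(m)$ bits and reveals the table of every word in $K$.

Let $F^*$ be the set of words occurring in $y$ all of whose bispecial substrings lie in $F$. Its bispecial members are exactly the words of $B(y)$. A *candidate* is a nonempty word occurring in $y$ all of whose proper substrings lie in $F^*$. A candidate belongs to $F^*$ unless it is bispecial and outside $F$.

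The decoder starts from the table of the empty word. It processes the candidates shorter than $m$ by increasing length, breaking ties lexicographically. For each it determines whether the word is in $F^*$ and, if so, its table. The tables at one length determine the candidates at the next length. For each such candidate $s$ they also determine the sets $\mathrm{Left}(s)$ and $\mathrm{Right}(s)$ of letters that precede and follow it. There are three cases.

*The candidate is not bispecial.* Then $s\in F^*$ and $E(s)=\mathrm{Left}(s)\times\mathrm{Right}(s)$. No bits are needed.

*The candidate is bispecial and aperiodic.* If $s\in K$, everything is already known. Otherwise the decoder reads $1+q^2$ bits, which say whether $s\in F$ and give its table. By Lemma 9, this happens for at most $Ch(3m)$ words in $F$.

There are also at most $h(3m)$ bispecial candidates outside $F$, periodic or not. To see this, note that each ends in a right-special leaf of $F$, and that none is a suffix of another. If two ended in the same leaf, their longest common suffix would be a bispecial proper substring outside $F$, which a candidate cannot have. Now apply Lemma 2.

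*The candidate is bispecial and periodic.* Let $a_0$ and $b_0$ be the letters that continue its least period to the left and right. The decoder assumes by default that

$$s\in F\quad\text{and}\quad E(s)=\{(a,b)\in\mathrm{Left}(s)\times\mathrm{Right}(s):a=a_0\text{ or }b=b_0\}.\tag{12}$$

Let $W$ be the set of such candidates for which (12) fails. By Lemma 10, each is a prefix of a run $\rho$ with the same least period. There are three kinds of failure, and each kind occurs at most once per run.

1. The word $s$ is outside $F$. No candidate of this kind is a prefix of another.
2. The table contains a pair with $a\ne a_0$ and $b\ne b_0$. Then $s$ is itself a run, and we take $\rho=s$.
3. Neither of these holds. Then every $a\in\mathrm{Left}(s)$ other than $a_0$ is paired with $b_0$, and every $b\in\mathrm{Right}(s)$ other than $b_0$ is paired with $a_0$. The only possible error in (12) is the pair $(a_0,b_0)$, in which case $a_0s$ occurs and $a_0sb_0$ does not. So $s$ is the longest prefix of $\rho$ that occurs after $a_0$.

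The words of $W$ thus have total length at most $18m$. Each has length at least 10, so $\|W\|\le20m$. All subsets of $W\cap F$ are counted in Lemma 3, which gives $|W\cap F|\le h(260m)$. Together with the bound on candidates outside $F$, this gives $|W|\le2h(260m)$.

List the periodic bispecial candidates in the order in which the decoder meets them. Let the members of $W$ have positions $i_1<\cdots<i_{|W|}$ in this list, and put $g_k=i_k-i_{k-1}$ with $i_0=0$. For each $k$, choose either nothing or one of the $g_k-1$ words strictly between positions $i_{k-1}$ and $i_k$. These words lie in $F$ and are no longer than the word at position $i_k$. We obtain $\prod_kg_k$ different sets $W'\subseteq F$ with $\|W'\|\le20m$. By Lemma 3,

$$\sum_k\log g_k\le h(260m).$$

Directly after the trace index, the message therefore gives $|W|$ in unary, each $g_k$ in a prefix code of at most $2\log g_k+1$ bits, and $1+q^2$ correcting bits for each member of $W$. This takes at most $Ch(260m)$ bits.

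At the end the decoder knows $B(y)$, and hence $K(y)$. □

## 4 Twice-Universal Coding

Iterating Lemma 11 gives a prior on trees under which the cost of the model is always dominated by the cost of its parameters. From here on $F$ may again be infinite.

**Theorem 12 (Cost of the Model).** *For every $n\ge1$ there are codelengths $L_n(K)\in[0,\infty]$ for the finite closed trees, with $\sum_K2^{-L_n(K)}\le1$, such that the following holds. For every closed tree $F$ and every $x\in A^n$, some finite closed tree $K\subseteq F$ satisfies*

$$\hat P_K(x)=\hat P_F(x)\qquad\text{and}\qquad L_n(K)\le C\,R_n(F).\tag{13}$$

*Proof.* Let $2^J$ be the least power of two that is at least $3n+4$. Start with the tree that contains only the empty word. Run the decoder of Lemma 11 with $m=2,4,\ldots,2^J$, each time on the output of the previous step. Let $L_n(K)$ be the length of the shortest complete message that produces $K$, or infinity if there is none. The complete messages form a prefix-free set, so Kraft's inequality holds.

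Now fix $F$ and $x$. Removing the words of length at least $n$ from $F$ does not change the model on $A^n$, so we may assume that $F$ is finite. Take $y_J$ from Lemma 7, and apply Lemma 9 repeatedly to obtain $y_{J-1},\ldots,y_0$ with $|y_i|\le2^i$. The word $y_0$ is a single letter and has no bispecial words, so $K(y_0)$ is the starting tree.

The tree $K=K(y_J)$ has the required likelihood. By Lemma 11 and Theorem 6,

$$L_n(K)\le C\sum_{i=1}^Jh(260\cdot2^i)\le C\sum_{i=0}^{J+9}h(2^i)\le C\,R_{2^{J+9}}(F).$$

Since $2^J\le14n$, Proposition 1(b) completes the proof. □

We now mix the normalised maximum likelihood codes with this prior:

$$Q_n(x)\ \propto\ \sum_K2^{-L_n(K)}\,\frac{\hat P_K(x)}{S_n(K)},\qquad x\in A^n.\tag{14}$$

The right-hand side has total mass at most one, so normalising it can only increase it. To obtain a predictor that needs no horizon, we put a prior on switch-points, as in [8]. Draw segment lengths independently from $w(\ell)=1/(\ell(\ell+1))$, and fill each segment of length $\ell$ independently according to $Q_\ell$. Let $P_{\rm sw}$ be the law of the resulting infinite sequence.

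**Theorem 13 (Regret for All Closed Trees).** *There is a constant $C$, depending only on the size of the finite alphabet, with the following property. Let a word $x$ be divided into any number $k\ge1$ of consecutive nonempty segments $x^{(1)},\ldots,x^{(k)}$, of lengths $n_1,\ldots,n_k$. Then for all closed trees $F_1,\ldots,F_k$, finite or infinite, and all $P_i\in\mathcal M(F_i)$,*

$$\sum_{i=1}^k\log P_i(x^{(i)})-\log P_{\rm sw}(x)\le C\sum_{i=1}^kR_{n_i}(F_i).\tag{15}$$

*In particular, $k=1$ gives (2).*

*Proof.* Keep only the term of (14) supplied by Theorem 12. Since $S_{n_i}(K)\le S_{n_i}(F_i)$,

$$\log P_i(x^{(i)})-\log Q_{n_i}(x^{(i)})\le C\,R_{n_i}(F_i).$$

Moreover, $P_{\rm sw}(x)\ge\prod_iw(n_i)Q_{n_i}(x^{(i)})$. By Proposition 1(c), $-\log w(n_i)\le2\log(n_i+1)\le6R_{n_i}(F_i)$. Sum over $i$. □

The sum on the right of (15) is exactly the minimax regret against these products of predictors when the trees and switch-points are known, because the sum in (1) factors over the segments. The bound also covers predictors that keep the earlier data after a switch, since conditioning on a past preserves membership of $\mathcal M(F_i)$.

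As a first example, take the binary tree $F=\{0^j:j\ge0\}$. The likelihood depends only on the initial and final runs of zeros and the multiset of gaps between ones. Counting integer partitions, as in [5], gives $R_n(F)=O(\sqrt n)$. So $P_{\rm sw}$ has regret $O(\sqrt n)$ on renewal processes, where CTW has worst-case redundancy of order $\sqrt n\log n$ [10]. An equal mixture of $P_{\rm sw}$ and CTW satisfies Theorem 13 and is never more than one bit worse than CTW.

A second consequence is that, for each $n$ and $R>0$, the union of all models $\mathcal M(F)$ with $F$ closed and $R_n(F)\le R$ has minimax regret at most $CR$. This cannot be explained by one small tree that contains them all. The substrings of a single word of length $\lceil2\log n\rceil$ form a closed tree with $O(\log^2n)$ nodes, and hence with regret $O(\log^3n)$. A tree that contains all these trees has regret at least $n\log q-1$. Indeed, at least half of the sequences in $A^n$ repeat no word of that length, and each of them has maximum likelihood one.

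## 5 Discussion

**Related Work** The switch-code [8] and its development in [7] remove or reduce logarithmic factors by letting the model grow with the sample size. The trees $K(y_0),K(y_1),\ldots$ follow that idea, although here they serve to describe the final model and are built from resampled data. Veness, Ng, Hutter and Bowling [19] put switching inside CTW. They obtained empirical gains, with a regret bound slightly larger than that of CTW.

CTW [20] is asymptotically optimal for each fixed finite tree, and Kontoyiannis [12] gives bounds that are asymptotically sharp up to a constant per leaf. Finite-sample redundancy for Markov chains with many states is studied in [18]. For infinite trees, Csiszár and Shields [5] determined the rates for renewal and Markov renewal processes, and Garivier [10] showed that CTW attains them up to a logarithmic factor. Chen and Ma [3] recently gave a polynomial-time rate-optimal predictor designed for the renewal class. We know of no earlier code whose ratio to the minimax regret is bounded over all closed trees and sample sizes.

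Several ingredients of the proof are borrowed. Counting Markov types through Eulerian circuits is classical, and Jacquet and Szpankowski [11] use it to obtain precise asymptotics of the minimax regret at fixed order. The role of bispecial words in determining the substrings of a sequence is developed by Cassaigne [2]. Reconstructing substrings length by length, as in Lemma 11, is the principle of compression by substring enumeration [6]. The dictionary in Lemma 9 is a form of longest-first substitution [14], and the sampling argument is in the spirit of Clarkson and Shor [4].

**Future Work** The construction enumerates traces and evaluates normalised maximum likelihoods, and its constant is very large. It shows what is achievable, but it is not a practical compressor. We have not determined the best constant in (2), or whether a polynomial-time code can satisfy (2).

Our benchmark is the minimax regret on individual sequences. Inequality (2) also bounds the expected redundancy by $CR_n(F)$, but we have not compared it with the minimax expected redundancy, which can be smaller. Finally, both halves of the proof use closure under substrings. For a tree that is not closed, Theorem 13 gives a bound only in terms of the minimax regret of its closure.
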